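# Selecting Approximate State Representations at the Oracle Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learner is given a possibly infinite list of state representations of different sizes $d$ and unknown approximation errors $\epsilon$. We show that in uniformly mixing Markov decision processes (MDPs) it can achieve regret of order $\min\{\sqrt{dT}+\epsilon T\}$, with the minimum taken over the list. The overhead is polynomial in the number of actions, the mixing parameters and $\log T$, and does not depend on the size of any model. As a special case we obtain regret $\tilde O(\sqrt{Ad_{m^*}T})$ for model selection in linear contextual bandits with $A$ actions and arbitrary i.i.d. contexts. This answers a question of Foster, Krishnamurthy and Luo. A lower bound shows that a small diameter alone does not permit selection at this rate.

## 1 Introduction

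In the problem of selecting a state representation, introduced in [16], a learner has several models of its environment and is not told which to trust. When one of them is Markov, regret of order $\sqrt T$ is known for finite model sets [17, 24], and of order $T^{2/3}$ for countable ones [22]. Ortner, Maillard and Ryabko [23] allowed all models to be inexact. Their bound depends on the total number of states of all models. They asked how to improve this dependence, and how to treat infinite model sets and continuous states. The ideal answer to all three questions is an *oracle inequality*
$$\text{regret}\;=\;\tilde O\Big(\min_\phi\big\{\sqrt{d(\phi)T}+\epsilon(\phi)T\big\}\Big),\tag{1}$$
where $d(\phi)$ is the size and $\epsilon(\phi)$ the error of model $\phi$. This is the rate of a learner who is told which model best trades size against precision.

To our knowledge, (1) has been open even for contextual bandits with two actions, i.i.d. contexts and nested linear models of which one is exact. Foster, Krishnamurthy and Luo [7] obtained $T^{2/3}d^{1/3}$ and $T^{3/4}+\sqrt{dT}$ there under an eigenvalue condition, and asked for $\sqrt{dT}$ [7, 8]. Optimal rates are known under feature diversity [4] or conditions on the misspecification of the smaller models [13]. Diversity is removed in [21] at the price of a higher power of $T$. General methods for combining learners [1, 5, 15] lose a power of $d$ or of $T$. Such a loss is necessary with many actions [14, 29], and there are negative results for unstructured policy classes [18].

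Here we prove (1) for state aggregations and linear feature maps in uniformly mixing MDPs, without resets and without conditions on the feature covariances. Every contextual bandit with i.i.d. contexts is such an MDP. As in [7], we use the fact that an error can be detected with far fewer samples than are needed to correct it. The new step is to run the detection separately at each scale of suboptimality, taking more samples where actions are cheaper. The errors that escape detection then cost only the oracle rate.

### 1.1 Setting

The learner follows a single trajectory of an MDP with measurable state space $\mathcal X$ and a set $\mathcal A$ of $A$ actions. After action $a_t$ in state $x_t$, the reward $r_t\in[0,1]$ and the next state are drawn from a law depending only on $(x_t,a_t)$. We write $r(x,a)$ for the mean reward, $P(\cdot|x,a)$ for the transition law, and $PV(x,a)=\int V\,dP(\cdot|x,a)$. Functions are assumed bounded and measurable, and $\mathrm{sp}(f)=\sup f-\inf f$.

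**State representation models.** A *model* is a feature map $\phi:\mathcal X\times\mathcal A\to\mathbb R^{d(\phi)}$. Its coordinates span a space $\mathcal F_\phi$, which we assume contains the constants. (This costs at most one extra feature.) An *aggregation* into $S_\phi$ states is the model whose features are the indicators of the aggregated state-action pairs, so that $d(\phi)=S_\phi A$.

The learner has a finite or infinite list $\Phi=(\phi_1,\phi_2,\dots)$. It observes its rewards and can evaluate $\phi(x_t,a)$ for all $\phi\in\Phi$ and $a\in\mathcal A$. It need not observe $x_t$. Unlike [23], we require the models to be functions of the true state.

**Mixing.** Let $\mathcal L$ be the set of all laws of the state after at least $\tau$ steps, over all initial distributions and all randomized history-dependent policies.

**Definition 1.** The MDP is *$(C,\tau)$-mixing* if $\nu\le C\nu'$ for all $\nu,\nu'\in\mathcal L$.

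For $\tau=1$ this means $P(\cdot|x,a)\le C\,P(\cdot|x',a')$ for all $x,a,x',a'$. It holds, for example, when the transition densities are bounded above and away from zero. The case $C=\tau=1$ is the *contextual bandit* with i.i.d. contexts. We assume throughout that the MDP is $(C,\tau)$-mixing and that $C,\tau$ are known.

**Problem setting.** With $\rho^*$ the optimal average reward, the regret is
$$\Delta(T)=T\rho^*-\sum_{t=1}^T r_t .$$
The learner knows none of the approximation errors, and no model has to be exact.

**Overview.** Section 2 defines the approximation errors and gives the lower bound. Section 3 describes the algorithm, Section 4 states the regret bounds, and Section 5 proves them.

## 2 Preliminaries: MDP Approximations

**Restricted MDPs.** A *menu* $B$ assigns measurably to each state a nonempty set $B(x)\subseteq\mathcal A$. Put
$$V_BQ(x)=\max_{a\in B(x)}Q(x,a),\qquad \mathcal T_BQ=r+PV_BQ .$$
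The following standard facts are proved in Appendix A. We write $\rho(\pi)$ for the average reward of a policy $\pi$.

**Lemma 1.** *For every menu $B$ the following hold.*

1. *$\mathrm{sp}(\mathcal T_B^\tau Q-\mathcal T_B^\tau Q')\le(1-1/C)\,\mathrm{sp}(Q-Q')$ for all $Q,Q'$.*
2. *Every stationary policy $\pi$ has a unique stationary law $\nu_\pi\in\mathcal L$. After $i\tau$ steps the law of the state is within $(1-1/C)^i$ of $\nu_\pi$ in total variation.*
3. *There are $\rho_B$ and $Q_B$ with $\mathcal T_BQ_B=Q_B+\rho_B$ and $\mathrm{sp}(Q_B)\le C\tau$. For deterministic stationary $\pi$,*
$$\rho_B-\rho(\pi)=\int\big(V_BQ_B(x)-Q_B(x,\pi(x))\big)\,d\nu_\pi(x).\tag{2}$$
4. *Let $\underline\rho_B$ be the smallest average reward of a deterministic stationary policy that plays in $B$. There is $v_B$ with $\mathrm{sp}(v_B)\le C\tau$ and $\underline\rho_B+v_B(x)\le r(x,a)+Pv_B(x,a)$ for all $x$ and $a\in B(x)$.*

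Thus $\rho_B$ and $\underline\rho_B$ are the best and worst average rewards within $B$. For the full menu we write $\rho^*,Q^*$.

Let $\mu_B$ be the stationary law of $z=(x,a)$ when actions are drawn uniformly from $B(x)$, and let $\|\cdot\|_B$ be the norm of $L^2(\mu_B)$. By Definition 1,
$$\int\max_{a\in B(x)}f(x,a)^2\,d\nu(x)\le CA\,\|f\|_B^2\qquad\text{for all }\nu\in\mathcal L.\tag{3}$$

**Approximations.** We measure the distance of a function $g$ from a model by
$$\mathrm{dist}(g,\phi)=\inf_{f\in\mathcal F_\phi}\ \sup_{\nu\in\mathcal L}\Big(\int\max_a\,(g-f)^2(x,a)\,d\nu(x)\Big)^{1/2}.$$
This is at most the distance in the supremum norm.

**Definition 2.** The *model error* $\epsilon(\phi)$ is the supremum of $\mathrm{dist}(g,\phi)$ over $g=r$ and all $g=PV$ with $V:\mathcal X\to[0,1]$. The *value error* is $\epsilon^*(\phi)=\mathrm{dist}(Q^*,\phi)$.

An aggregation that $\epsilon$-approximates the true state in the sense of [23, Definition 1] has $\epsilon(\phi)\le\epsilon$. Linear MDPs have $\epsilon(\phi)=0$, and in a contextual bandit $\epsilon(\phi)=\mathrm{dist}(r,\phi)$. Small value error is the weaker requirement, since $\epsilon^*(\phi)\le(1+C\tau)\epsilon(\phi)$. An aggregation that is a Markov model has $\epsilon^*(\phi)=0$, because value iteration then stays in $\mathcal F_\phi$.

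**Error bounds for action elimination.** Put $\mathrm{err}_B(Q)=\min_{c\in\mathbb R}\|Q-Q_B-c\|_B$. If actions are discarded only when they look bad by a margin, the loss is quadratic in this error.

**Lemma 2.** *Let $\gamma>0$, $B'(x)=\{a\in B(x):Q(x,a)\ge V_BQ(x)-\gamma\}$ and $\omega=4CA\,\mathrm{err}_B(Q)^2/\gamma$. Then*
$$\rho_B-\rho_{B'}\le\omega\qquad\text{and}\qquad\rho_B-\underline\rho_{B'}\le2\gamma+\omega .$$

*Proof.* Shift $Q$ so that $\mathrm{err}_B(Q)=\|Q-Q_B\|_B$, and let $m(x)=2\max_{a\in B(x)}|Q-Q_B|(x,a)$. By (3), $\int m^2d\nu\le\gamma\omega$ for all $\nu\in\mathcal L$. Call $V_BQ_B(x)-Q_B(x,a)$ the gap of $a$.

Every action in $B'(x)$ has gap at most $\gamma+m\le2\gamma+m^2/\gamma$. If $m(x)\le\gamma$, then $B'(x)$ contains an action with gap zero. Otherwise the maximizer of $Q$ over $B(x)$ has gap at most $m\le m^2/\gamma$. Both claims follow from (2). ∎

**A lower bound.** Without a bound on $C$, the oracle rate is out of reach even for two nested aggregations and logarithmic diameter. The argument adapts the many-armed bandit bounds of [14, 29] to two actions.

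**Theorem 1.** *There is $c>0$ with the following property. Let $S=2^h$ be sufficiently large and $S\le R\le\sqrt{ST}$. There is a family of $(2hS,1)$-mixing MDPs with $S$ states, two actions and diameter at most $2h$, containing an MDP $M_0$ for which the one-state aggregation is Markov, such that every learner with $\mathbb E\Delta(T)\le R$ on $M_0$ has*
$$\mathbb E\Delta(T)\ge\frac{c\,ST}{R\log^4S}$$
*on another member of the family.*

*Proof.* The states are the words in $\{0,1\}^h$. With probability $1/(2h)$ the next state is uniform. Otherwise the action $a\in\{0,1\}$ is appended to the word and the first letter is dropped. This is $(2hS,1)$-mixing. Playing the letters of $w$ leads to $w$ with probability at least $1/2$, so the diameter is at most $2h$.

Let $\alpha=S/(12000(h+1)^4R)$ and $\beta=4(h+1)\alpha$. In $M_0$ rewards are Bernoulli with mean $\frac12-\alpha a$. In $M_w$ the mean at the pair $(w,1)$ is raised by $\beta$. Playing the letters of $w$ followed by $1$, repeatedly, shows that $\rho^*(M_w)\ge\frac12-\alpha+\frac{\beta}{2(h+1)}=\frac12+\alpha$.

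Let $n_w$ count the visits to $(w,1)$. Since $\alpha\sum_w\mathbb E_0n_w\le R$, some $w$ has
$$\mathbb E_0n_w\le \frac R{\alpha S}\le \frac{T}{16(h+1)},$$
where we used $R^2\le ST$ and that $S$ is large. The Kullback–Leibler divergence between the trajectory laws in $M_0$ and $M_w$ is at most $\frac{16}{3}\beta^2R/(\alpha S)\le1/(128(h+1)^2)$. Pinsker's inequality gives $\mathbb E_wn_w\le T/(8(h+1))$. So the expected reward in $M_w$ is at most $T/2+\alpha T/2$, and the expected regret is at least $\alpha T/2$. ∎

Take $T=S^2$ and let $\Phi$ consist of the one-state model and the identity. Any bound $\kappa\min_\phi\{\sqrt{d(\phi)T}+\epsilon^*(\phi)T\}$ then needs $\kappa=\tilde\Omega(S^{1/4})=\tilde\Omega(C^{1/4})$.

## 3 Algorithm

The algorithm TEA (Algorithm 1) works in episodes $k=1,2,\dots$ with scale $N=2^k$. An episode starts from the full menu and shrinks it over levels with tolerances $\gamma=1,\frac12,\dots,\frac1N$, in the manner of [2]. Within a level, runs double the sample size $n$ until a fitted value function passes a test.

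Besides $\delta$, the algorithm takes an integer $J\ge1$ that determines how fast it works through the list. In the episode of scale $N$, let $\Phi_N$ be the set of models $\phi_m$ with $m\le JN^2$ and $d(\phi_m)\le N$. For a sufficiently large absolute constant $c_0$, set
$$\iota=\lceil c_0\log(CJN\tau/\delta)\rceil,\qquad L=\tau\lceil C\iota\rceil+1,\qquad H=L+1 .$$
In particular, we may assume
$$k+1\le\iota,\qquad\log(32(N+1))\le\iota,\qquad 32HNe^{-\iota}\le1.\tag{4}$$

**Samples.** A *sample* from the current menu $B$ is obtained by playing uniformly in $B$ for $L$ steps and recording the last transition $(x,a,r,x')$.

**Fitting.** A *fitting set* consists of $L$ batches of $n$ samples. The *fit* of a model $\phi$ is the output $Q_L$ of fitted value iteration [20]. Here $Q_0=0$, and $Q_{i+1}$ is the least squares fit in $\mathcal F_\phi$ of the targets $r+V_BQ_i(x')$ on batch $i+1$, clipped to $[0,i+1]$. A *candidate* is a pair $(Q,\rho)$ of a fit and a number $\rho\in\frac1N\mathbb Z\cap[-H,H]$. Its *residual* is
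$$g=\mathcal T_BQ-Q-\rho .$$

**Testing.** A *test set* consists of a *pool* followed by two batches of $n$ samples. To collect the pool $z_1,\dots,z_{2N}$, the algorithm plays uniformly in the final menu $B^{\rm old}$ of the previous episode and records the state after every $\tau$ steps. It pairs each recorded state $x$ with a uniform action from the current menu $B(x)$, without playing that action.

To test $(Q,\rho)$ against a model $\psi$, let $\varphi=(\psi,Q)$, a feature map of dimension $p=d(\psi)+1$. Define
$$\Lambda_1=\sum_{i\le N}\varphi(z_i)\varphi(z_i)^\top,\qquad\Lambda=\sum_{i\le2N}\varphi(z_i)\varphi(z_i)^\top,$$
$$G=\{z:\varphi(z)\varphi(z)^\top\preceq\Lambda_1\},\qquad u(z)=\sqrt{\tfrac{N}{2C\iota}}\ \Lambda^{-1/2}\varphi(z)\,\mathbf 1_G(z).$$
All inverses are pseudoinverses. For a sample let $\xi=r+V_BQ(x')-Q(x,a)-\rho$, and let $\bar u,\bar u'$ be the averages of $\xi\,u(x,a)$ over the two batches. The *score* is
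$$Z=\langle\bar u,\bar u'\rangle-80H^2\sqrt p/n .$$

> **Algorithm 1. Tested Elimination of Actions (TEA)**
>
> **Input:** models $\Phi$, mixing parameters $C,\tau$, confidence $\delta\in(0,1)$, integer $J\ge1$.
>
> Let $B^{\rm old}$ be the full menu. For episodes $k=1,2,\dots$:
>
> 1. Set $N=2^k$ and let $B$ be the full menu.
> 2. For levels $j=0,\dots,k$, with $\gamma=2^{-j}$, do the following for runs $n=1,2,4,\dots,N$:
>    - Set $b=n\gamma/N$. Call $\phi\in\Phi_N$ *admissible* if $\sqrt{A\,d(\phi)/N}\le b$.
>    - Collect $\iota$ fitting sets. Fit every admissible model on each and form all candidates.
>    - Collect $\iota$ test sets. A candidate *passes* if, for every $\psi\in\Phi_N$, the median of its $\iota$ scores against $\psi$ is at most $b\gamma/A$.
>    - If some candidate $(Q,\rho)$ passes, replace $B(x)$ by $\{a\in B(x):Q(x,a)\ge V_BQ(x)-\gamma\}$ and end the level.
> 3. Set $B^{\rm old}=B$.

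**Balancing the costs.** The following calculation, which ignores $A,C,\tau$ and logarithms, explains the design. A run costs regret about $n\gamma$. By Lemma 2, accepting a fit with error $e$ costs about $Ne^2/\gamma$ afterwards. Admissibility forces $n\gamma\ge\sqrt N$, which is affordable even if the smallest model is correct. If a model of size $d$ is correct instead, the test can overlook a squared error of about $\sqrt d/n$. This costs $N\sqrt d/(n\gamma)\le\sqrt{dN}$, the oracle rate, whatever the value of $\gamma$. A test at the estimation rate $d/n$ would only give $d\sqrt N$.

## 4 Regret Bounds

Write $\ell=\log(3CJT\tau/\delta)$. Our main result is the following.

**Theorem 2.** *There is an absolute constant $c$ such that for every $(C,\tau)$-mixing MDP and every list $\Phi$, with probability at least $1-\delta$ the regret of TEA satisfies, for all $T$,*
$$\Delta(T)\;\le\;c\,(AC\tau\ell)^c\,\min_{m\le JT}\Big\{\sqrt{d(\phi_m)\,T}+\epsilon(\phi_m)\,T\Big\}.$$
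*If $C=\tau=1$, the factor in front of the minimum can be replaced by $c\,\ell^c\sqrt A$.*

For a finite list, $J=|\Phi|$ covers all models at a cost polylogarithmic in $|\Phi|$. This is impossible in general MDPs [19]. For an infinite list of strictly increasing sizes, $J=1$ suffices, since a model with $m>T$ has $d(\phi_m)>T$ and its bound is trivial.

For a hierarchy of aggregations, only the optimal value function has to be approximated.

**Theorem 3.** *Let $\tau=1$, and let $\Phi$ consist of aggregations such that of any two, one refines the other. Then the first bound of Theorem 2 holds with $\epsilon^*(\phi_m)$ in place of $\epsilon(\phi_m)$.*

By Theorem 1, the polynomial dependence on $C$ in Theorem 3 cannot be removed or replaced by a polynomial in the diameter.

The case $C=\tau=J=1$ of Theorem 2 answers the question of [7, 8] for linear models.

**Corollary 1.** *Consider a contextual bandit with $A$ actions, rewards in $[0,1]$, i.i.d. contexts from an arbitrary unknown distribution, and feature maps of dimensions $d_1<d_2<\cdots$. If the mean reward is linear in the $m^*$-th feature map, then with probability at least $1-\delta$, for all $T$, TEA has regret $\tilde O(\sqrt{A\,d_{m^*}T})$ without knowing $m^*$.*

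Up to logarithms, the contextual bandit bound of Theorem 2 has the form $\sqrt{AdT}+\epsilon\sqrt A\,T$ that is obtained in [9] for a single given model.

**Corollary 2.** *Let $\mathcal X=[0,1]^q$. Suppose that the functions $r(\cdot,a)$ and $PV(\cdot,a)$, for all $a$ and $V:\mathcal X\to[0,1]$, lie in a Hölder ball of exponent $\alpha>0$. With a list that depends on neither $\alpha$ nor the radius, TEA has regret $\tilde O(T^{(\alpha+q)/(2\alpha+q)})$ with probability at least $1-\delta$. The hidden constant depends on $A,C,\tau,q,\alpha$ and the radius.*

*Proof.* List the spaces of piecewise polynomials of degree $i$ on the grid of width $2^{-j}$, one polynomial per cell and action, in order of $i+j$. For $i=\lceil\alpha\rceil$ we have $d=O(2^{jq})$, and $\epsilon=O(2^{-j\alpha})$ by Taylor's theorem. Choose $2^j$ of order $T^{1/(2\alpha+q)}$. This model has index $O(\log^2T)$, so Theorem 2 applies to it for large $T$. ∎

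Unlike the bounds of [25], Corollary 2 requires mixing, but it adapts to the smoothness. For $\alpha\le1$ its exponent is optimal even for contextual bandits with known $\alpha$ [26]. The impossibility of adaptation shown in [10] concerns the faster rates available under a margin condition.

**Discussion.** Given access to the features, TEA uses only linear algebra and runs in time polynomial in $T,J,A,C,\tau$ and $\log(1/\delta)$. We have not optimized the exponent $c$.

Our results do not cover arbitrary history-based models in arbitrary communicating MDPs, and Theorem 1 shows that (1) is false in that generality. That theorem concerns Markov models and the value error. It leaves open how much mixing is needed under the stronger requirement of small model error. We also do not know whether Theorem 3 extends to $\tau>1$.

## 5 Proof of Theorems 2 and 3

Section 5.1 relates residuals to errors, and Section 5.2 analyses the test. Section 5.3 treats a single level, and Section 5.4 sums the regret.

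We prove both theorems together. *Case I* is the setting of Theorem 2 and *Case II* that of Theorem 3. For a model $\phi$ and a menu $B$ write $d=d(\phi)$ and
$$\begin{aligned}\text{Case I:}&\quad\epsilon=\epsilon(\phi),&&\epsilon_B=\epsilon,\\ \text{Case II:}&\quad\epsilon=\epsilon^*(\phi),&&\epsilon_B=\epsilon+\rho^*-\rho_B .\end{aligned}$$
Let $\bar A=1$ in Case I with $C=\tau=1$, and $\bar A=A$ otherwise. The notation $X\lesssim Y$ means $X\le(\bar AC\tau\iota)^cY$ for an absolute constant $c$.

By Lemma 1(2) and (4), given the past, up to $HN$ consecutive samples are within $1/32$ in total variation of i.i.d. transitions with $(x,a)\sim\mu_B$. We analyse each fitting set and each test set under this i.i.d. law and add $1/32$ to its failure probability.

### 5.1 Error Bounds for Approximate Models

The next lemma, proved in Appendix B, controls how errors propagate. Part 1 follows [20]. Part 2 uses the stability of piecewise constant projections, as in [28].

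**Lemma 3.** *Let $Q_0,\dots,Q_L$ take values in $[0,L]$, and let $c_i$ denote constants.*

1. *If $Q_{i+1}=\mathcal T_BQ_i+e_i+c_i$ for all $i<L$, then $\mathrm{err}_B(Q_L)\lesssim\sum_i\|e_i\|_B+1/N$.*
2. *In Case II, let $\psi$ be an aggregation refining $\phi$, and let $\Pi$ be the orthogonal projection onto $\mathcal F_\psi$ in $L^2(\mu_B)$. If $Q_{i+1}=\Pi\mathcal T_BQ_i+e_i+c_i$ for all $i<L$, then $\mathrm{err}_B(Q_L)\lesssim\sum_i\|e_i\|_B+\epsilon_B+1/N$.*

We also use the following bound for least squares [11, Theorem 11.3]. Given $n$ i.i.d. pairs $(z,Y)$ with $Y\in[0,y]$, let $\hat f$ be the least squares fit in $\mathcal F_\phi$ clipped to $[0,y]$, and let $f_0=\mathbb E[Y\mid\phi(z)]$. Then, in the $L^2$ norm of the law of $z$ and with $c$ absolute,
$$\mathbb E\|\hat f-f_0\|^2\le c\,y^2\,\frac{d\,(1+\log n)}n+8\inf_{f\in\mathcal F_\phi}\|f-f_0\|^2.\tag{5}$$
By Pythagoras' theorem, (5) also holds with $f_0=\mathbb E[Y\mid z]$.

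**Lemma 4.** *Consider a run with menu $B$ and a model $\phi\in\Phi_N$.*

1. *Given the past, each fit $Q$ of $\phi$ yields, with probability at least $1/2$, a candidate whose residual satisfies $\|g\|_B^2\lesssim d/n+\epsilon_B^2$.*
2. *Let $(Q,\rho)$ be any candidate, fitted with a model $\phi'$. There is $\psi\in\{\phi,\phi'\}$ such that the orthogonal projection $\Pi$ onto $\mathcal F_\psi+\mathbb RQ$ satisfies*
$$\mathrm{err}_B(Q)\lesssim\|\Pi g\|_B+\epsilon_B+1/N .$$

*Proof.* (1) Given $Q_i$, the targets of the next batch have regression function $\mathcal T_BQ_i$.

In Case I this function is within $H\epsilon$ of $\mathcal F_\phi$. So by (5), $e_i=Q_{i+1}-\mathcal T_BQ_i$ satisfies $\mathbb E\|e_i\|_B^2\lesssim d/n+\epsilon^2$. In Case II the conditional mean of the targets given $\phi(z)$ is $\Pi\mathcal T_BQ_i$, with $\Pi$ the projection onto $\mathcal F_\phi$. So $e_i=Q_{i+1}-\Pi\mathcal T_BQ_i$ satisfies $\mathbb E\|e_i\|_B^2\lesssim d/n$. In both cases Lemma 3 and Markov's inequality give $\mathrm{err}_B(Q)^2\lesssim d/n+\epsilon_B^2$ with probability at least $\frac34-\frac1{32}$.

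Next,
$$\mathcal T_BQ-Q-\rho_B=P(V_BQ-V_BQ_B)-(Q-Q_B),$$
and both sides are invariant under constant shifts of $Q$. By Jensen's inequality and stationarity, the standard deviation of $\mathcal T_BQ-Q$ under $\mu_B$ is at most $(\sqrt A+1)\,\mathrm{err}_B(Q)$. If $C=\tau=1$, the first term on the right is constant and the factor is $1$. The mean of $\mathcal T_BQ-Q$ lies in $[-H,H]$, so it is within $1/N$ of a grid point $\rho$.

(2) Apply Lemma 3 to the constant sequence $Q_i=Q$.

In Case I take $\psi=\phi$ and $e_i=-g$. As $g$ is within $H\epsilon$ of $\mathcal F_\phi+\mathbb RQ$, we have $\|g\|_B\le\|\Pi g\|_B+H\epsilon$. In Case II let $\psi$ be the finer of $\phi$ and $\phi'$. Then $Q\in\mathcal F_\psi$, so $\Pi$ projects onto $\mathcal F_\psi$ and $Q=\Pi\mathcal T_BQ-\Pi g-\rho$. Take $e_i=-\Pi g$. ∎

### 5.2 The test detects large residuals

The detection rate $\sqrt p/n$ is classical [3], and quadratic statistics of our kind are used in [7, 12]. We need this rate for an arbitrary unknown design, possibly with $n\ll p$. The pool makes this possible, although it is collected under a different policy.

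**Lemma 5.** *Fix a candidate $(Q,\rho)$ with residual $g$ and a model $\psi\in\Phi_N$. Let $\Pi$ be the orthogonal projection onto $\mathcal F_\psi+\mathbb RQ$ in $L^2(\mu_B)$. Given the past, the score on a fresh test set satisfies, with probability at least $3/4$,*
$$Z\le\tfrac32\|g\|_B^2\quad\text{and}\quad\|\Pi g\|_B^2\le512\,C^2\iota\Big(Z+160H^2\frac{\sqrt p}{n}\Big)+512\,CH^2\frac pN.\tag{6}$$

*Proof.* Write $\mu=\mu_B$ and $\|\cdot\|=\|\cdot\|_B$. Given its predecessors, each pool point has a law between $\mu/C$ and $C\mu$. We may therefore generate $z_i$ by tossing an independent coin with success probability $1/C$, drawing from $\mu$ on success and from the remaining part of the law otherwise. Let $v_i=\varphi(z_i)$ on success and $v_i=0$ otherwise. The $v_i$ are i.i.d., each is independent of the earlier pool points, and $v_iv_i^\top\preceq\varphi(z_i)\varphi(z_i)^\top$.

**The set $G$ is large.** We use exchangeability of leverages, as in [6]. Let $v$ be an independent copy of $v_1$, and let $W=vv^\top+\sum_{i\le N}v_iv_i^\top$. The $N+1$ numbers $v^\top W^{-1}v$ and $v_i^\top W^{-1}v_i$ are exchangeable and sum to at most $p$. Hence $v^\top W^{-1}v>1/2$ has probability at most $2p/N$.

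Outside this event $vv^\top\preceq W/2$, which implies $vv^\top\preceq\Lambda_1$. Since $\mathbb P(vv^\top\not\preceq\Lambda_1)=\mathbb E\mu(G^c)/C$, Markov's inequality shows that with probability at least $31/32$,
$$\mu(G^c)\le64Cp/N.\tag{7}$$

**The features $u$ have bounded second moment.** Condition on the first half of the pool. For $N<i\le2N$ put
$$Y_i=\Lambda_1^{-1/2}v_iv_i^\top\Lambda_1^{-1/2}\,\mathbf 1\{v_iv_i^\top\preceq\Lambda_1\}.$$
These matrices are i.i.d. with $0\preceq Y_i\preceq I$. Their mean is $\bar Y=C^{-1}\Lambda_1^{-1/2}\Sigma\Lambda_1^{-1/2}$, where $\Sigma=\int_G\varphi\varphi^\top d\mu$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\log\mathbb Ee^{-Y_i}\preceq-\bar Y/2$.

Independent symmetric random matrices $X_i$ satisfy $\mathbb E\,\mathrm{tr}\exp\sum_iX_i\le\mathrm{tr}\exp\sum_i\log\mathbb Ee^{X_i}$ [27, Lemma 3.4]. Applied to the $-Y_i$ and the constant matrix $N\bar Y/2$, this gives
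$$\mathbb E\,\mathrm{tr}\exp\Big(\tfrac N2\bar Y-\sum_iY_i\Big)\le p .$$
So with probability at least $31/32$ we have $\frac N2\bar Y\preceq\sum_iY_i+\log(32p)I$. Multiply on both sides by $\Lambda_1^{1/2}$, noting that $\varphi(z)$ lies in the range of $\Lambda_1$ for $z\in G$. By (4) we obtain $\frac N{2C}\Sigma\preceq\iota\Lambda$, and hence
$$\int uu^\top d\mu\preceq I.\tag{8}$$
In particular $\theta=\int g\,u\,d\mu$ satisfies $|\theta|\le\|g\|$.

**The signal is retained.** Write $f=\Pi g=w^\top\varphi$. Since $\mathbb E\,w^\top\Lambda w\le2CN\|f\|^2$, with probability at least $31/32$ we have $w^\top\Lambda w\le64CN\|f\|^2$. Then
$$\int_Gfg\,d\mu=\sqrt{2C\iota/N}\;\langle\Lambda^{1/2}w,\theta\rangle\le8C\sqrt{2\iota}\,\|f\|\,|\theta| .$$
On the other hand $\int fg\,d\mu=\|f\|^2$ and $|g|\le2H$. So the left side is at least $\|f\|^2-2H\|f\|\sqrt{\mu(G^c)}$. With (7) this yields
$$\|\Pi g\|^2\le256\,C^2\iota\,|\theta|^2+512\,CH^2p/N.\tag{9}$$

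**The score concentrates.** Condition on a pool satisfying (8). As $|\xi|\le2H$, the independent vectors $\bar u,\bar u'$ have mean $\theta$ and covariance $\Gamma\preceq(4H^2/n)I$. Their inner product has mean $|\theta|^2$ and variance
$$2\theta^\top\Gamma\theta+\mathrm{tr}\,\Gamma^2\le8H^2|\theta|^2/n+16H^4p/n^2 .$$
By Chebyshev's inequality, with probability at least $15/16$,
$$\big|\langle\bar u,\bar u'\rangle-|\theta|^2\big|\le\frac{8\sqrt2H|\theta|}{\sqrt n}+\frac{16H^2\sqrt p}n\le\frac{|\theta|^2}2+\frac{80H^2\sqrt p}n .$$
Thus $Z\le\frac32|\theta|^2$ and $|\theta|^2\le2Z+320H^2\sqrt p/n$. Together with $|\theta|\le\|g\|$ and (9), this proves (6). The failure probabilities, including that for sampling, sum to $6/32<1/4$. ∎

### 5.3 The cost of one level

**Lemma 6.** *With probability at least $1-\delta/2$ the following holds in all runs of all episodes. Every admissible model yields a candidate as in Lemma 4(1), and every median score satisfies (6).*

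*Proof.* For one model, all $\iota$ fits fail with probability at most $2^{-\iota}$. For one candidate and one $\psi$, (6) says that $Z$ lies in an interval fixed before the test sets are collected. By Lemma 5 and the Azuma–Hoeffding inequality, the median misses this interval with probability at most $e^{-\iota/8}$.

The number of such events in an episode is bounded by a fixed polynomial in $J,N,C,\tau,\iota$. For large $c_0$ their total probability is at most $\delta/(2N)$. Sum over $N=2,4,\dots$ ∎

From now on we assume this event. For a model $\phi$ define the oracle rate per step,
$$\eta=\eta_N=\sqrt A\,\big(\sqrt{d/N}+\epsilon\big).$$

**Lemma 7.** *There is $K$ with $1\le K\lesssim1$ such that the following holds for every $\phi\in\Phi_N$ and every level of the episode. Let $B$ be the menu and $\gamma$ the tolerance of the level, and put*
$$s=\eta+\frac{\eta^2+(\rho^*-\rho_B)^2}{\gamma}.$$
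*If $Ks\le\gamma$, then the level ends with a passing candidate $(Q,\rho)$ in a run with $b\le Ks$, and $4CA\,\mathrm{err}_B(Q)^2/\gamma\le Ks$.*

*Proof.* In both cases $A\epsilon_B^2/\gamma\lesssim s$. Recall that $n=Nb/\gamma$.

**The level ends early.** If $b\ge\eta$, then $\phi$ is admissible. By Lemma 6, one of its candidates has all median scores $Z$ bounded by
$$\frac A\gamma Z\;\lesssim\;\frac A\gamma\Big(\frac dn+\epsilon_B^2\Big)=\frac{Ad}{Nb}+\frac{A\epsilon_B^2}\gamma\;\lesssim\; s .$$
So there is $K_1$ with $1\le K_1\lesssim1$ such that some candidate passes whenever $b\ge K_1s$. The values of $b$ double from $\gamma/N\le s$ up to $\gamma$. If $2K_1s\le\gamma$, the level therefore ends with a passing candidate in a run with $b\le2K_1s$.

**The key step.** Let this candidate be fitted with $\phi'$, and put $d'=d+d(\phi')$. Since $\phi'$ is admissible,
$$b\ge\sqrt{A/N}\qquad\text{and}\qquad Ad'/N\le\eta^2+b^2.\tag{10}$$
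The candidate passed against the model $\psi$ of Lemma 4(2), for which $p\le d'$. That lemma and (6) give
$$\mathrm{err}_B(Q)^2\lesssim\frac{b\gamma}A+\frac{\sqrt{d'}}n+\frac{d'}N+\epsilon_B^2 .$$
Multiplying by $A/\gamma$, we get
$$\frac{A\,\mathrm{err}_B(Q)^2}\gamma\lesssim b+\frac{A\sqrt{d'}}{Nb}+\frac{Ad'}{N\gamma}+s .$$
By (10) the second term is at most $\sqrt{Ad'/N}\le\eta+b$. The third is at most $(\eta^2+b^2)/\gamma\le s+b$, because $b\le\gamma$. As $b\le2K_1s$, the right side is $\lesssim s$. Choose $K\ge2K_1$ accordingly. ∎

### 5.4 Bounding the regret

Fix $T$ and $\phi=\phi_m$ with $m\le JT$. A run spends $\iota L(L+2)n\lesssim n$ steps on samples and $2\iota\tau N$ steps on pools. So the length of an episode is at least $N$, and is $\lesssim N$. Episodes that start by time $T$ thus have $N\le2T$ and $\iota=O(\ell)$.

Let $B^{(t)}$ be the menu from which $a_t$ is drawn. Call $\rho^*-\underline\rho_{B^{(t)}}\in[0,1]$ the *cost* of step $t$, and also of that menu.

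**From regret to cost.** With $v_t=v_{B^{(t)}}$, Lemma 1(4) gives
$$\rho^*-r_t\le\big(\rho^*-\underline\rho_{B^{(t)}}\big)+\big(v_t(x_{t+1})-v_t(x_t)\big)+\big((r+Pv_t)(x_t,a_t)-r_t-v_t(x_{t+1})\big).$$
The middle terms telescope between changes of menu, of which there are $O(\ell^4)$. The last terms are martingale differences bounded by $C\tau+1$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/2$, for all $T$,
$$\Delta(T)\le\sum_{t\le T}\big(\rho^*-\underline\rho_{B^{(t)}}\big)+O\big(C\tau(\ell^4+\sqrt{\ell T})\big).\tag{11}$$

**One episode.** We claim that in every episode with $N\ge\sqrt T$,

- (a) the steps spent on samples have total cost $\lesssim N\eta$, and
- (b) the final menu has cost $\lesssim\eta$.

If $d>N$, then $\eta>1$ and both claims are trivial. Otherwise $\phi\in\Phi_N$. Let $B_j$ be the menu at the start of level $j$, let $\gamma_j=2^{-j}$, and put $\gamma^*=(3K\iota)^2\eta$. Since $\gamma^*>1/N$, there is a first level $j^*\le k$ with $\gamma_{j^*}<\gamma^*$. We show by induction that for $j\le j^*$,
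$$\rho^*-\rho_{B_j}\le3Kj\eta\qquad\text{and}\qquad\rho^*-\underline\rho_{B_j}\le4\gamma_j+3Kj\eta.\tag{12}$$

This holds for the full menu $B_0$. Suppose that it holds for some $j<j^*$. Since $\gamma_j\ge\gamma^*$ and $j\le\iota$, the quantity $s$ of Lemma 7 is at most $3\eta$. Then $Ks\le\gamma_j$, so that lemma applies. Hence Lemma 2 holds with $\omega\le3K\eta$, which gives (12) for $j+1$. Lemma 7 also shows that the last run of level $j$ has $n\gamma_j=Nb\le3KN\eta$.

By (12), at a level $j<j^*$ each sampling step costs at most $5\gamma_j$. Since the sample sizes double, the sampling steps of this level cost $\lesssim n\gamma_j\lesssim N\eta$ in total. From level $j^*$ on, all menus $B$ are contained in $B_{j^*}$, so their cost is at most $5\gamma^*\lesssim\eta$. The number of these steps is $\lesssim N$. This proves (a) and (b).

**Summing over episodes.** The episodes with $N<2\sqrt T$ have total length $\lesssim\sqrt T$. In every later episode the pools are collected with the final menu of the previous one. By (b), each such step costs $\lesssim\eta_{N/2}\le\sqrt2\,\eta_N$. Together with (a), the whole episode costs
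$$\lesssim N\eta_N=\sqrt A\,\big(\sqrt{dN}+\epsilon N\big).$$
Costs are nonnegative, so we may count the last episode in full. Summing over $N=2^k\le2T$ and using (11) gives
$$\Delta(T)\le c\,(\bar AC\tau\ell)^c\sqrt A\,\big(\sqrt{dT}+\epsilon T\big).$$
Neither the event of Lemma 6 nor that of (11) depends on $m$ or $T$. Theorems 2 and 3 follow. ∎

## References

1. Agarwal, A., Luo, H., Neyshabur, B., Schapire, R.E.: Corralling a band of bandit algorithms. COLT (2017)
2. Auer, P.: Using confidence bounds for exploitation-exploration trade-offs. JMLR 3 (2002)
3. Baraud, Y.: Non-asymptotic minimax rates of testing in signal detection. Bernoulli 8 (2002)
4. Chatterji, N., Muthukumar, V., Bartlett, P.: OSOM: A simultaneously optimal algorithm for multi-armed and linear contextual bandits. AISTATS (2020)
5. Cutkosky, A., Dann, C., Das, A., Gentile, C., Pacchiano, A., Purohit, M.: Dynamic balancing for model selection in bandits and RL. ICML (2021)
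6. Forster, J., Warmuth, M.K.: Relative expected instantaneous loss bounds. J. Comput. Syst. Sci. 64 (2002)
7. Foster, D.J., Krishnamurthy, A., Luo, H.: Model selection for contextual bandits. NeurIPS (2019)
8. Foster, D.J., Krishnamurthy, A., Luo, H.: Open problem: Model selection for contextual bandits. COLT (2020)
9. Foster, D.J., Rakhlin, A.: Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML (2020)
10. Gur, Y., Momeni, A., Wager, S.: Smoothness-adaptive contextual bandits. Oper. Res. 70 (2022)
11. Györfi, L., Kohler, M., Krzyżak, A., Walk, H.: A Distribution-Free Theory of Nonparametric Regression. Springer (2002)
12. Kong, W., Valiant, G.: Estimating learnability in the sublinear data regime. NeurIPS (2018)
13. Krishnamurthy, S.K., Propp, A.M., Athey, S.: Towards costless model selection in contextual bandits: A bias-variance perspective. AISTATS (2024)
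14. Lattimore, T.: The Pareto regret frontier for bandits. NIPS (2015)
15. Lee, J., Pacchiano, A., Muthukumar, V., Kong, W., Brunskill, E.: Online model selection for reinforcement learning with function approximation. AISTATS (2021)
16. Maillard, O.-A., Munos, R., Ryabko, D.: Selecting the state-representation in reinforcement learning. NIPS (2011)
17. Maillard, O.-A., Nguyen, P., Ortner, R., Ryabko, D.: Optimal regret bounds for selecting the state representation in reinforcement learning. ICML (2013)
18. Marinov, T.V., Zimmert, J.: The Pareto frontier of model selection for general contextual bandits. NeurIPS (2021)
19. Modi, A., Jiang, N., Tewari, A., Singh, S.: Sample complexity of reinforcement learning using linearly combined model ensembles. AISTATS (2020)
20. Munos, R., Szepesvári, C.: Finite-time bounds for fitted value iteration. JMLR 9 (2008)
21. Muthukumar, V., Krishnamurthy, A.: Universal and data-adaptive algorithms for model selection in linear contextual bandits. ICML (2022)
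22. Nguyen, P., Maillard, O.-A., Ryabko, D., Ortner, R.: Competing with an infinite set of models in reinforcement learning. AISTATS (2013)
23. Ortner, R., Maillard, O.-A., Ryabko, D.: Selecting near-optimal approximate state representations in reinforcement learning. ALT (2014)
24. Ortner, R., Pirotta, M., Fruit, R., Lazaric, A., Maillard, O.-A.: Regret bounds for learning state representations in reinforcement learning. NeurIPS (2019)
25. Ortner, R., Ryabko, D.: Online regret bounds for undiscounted continuous reinforcement learning. NIPS (2012)
26. Rigollet, P., Zeevi, A.: Nonparametric bandits with covariates. COLT (2010)
27. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12 (2012)
28. Xie, T., Jiang, N.: Batch value-function approximation with only realizability. ICML (2021)
29. Zhu, Y., Nowak, R.: Pareto optimal model selection in linear bandits. AISTATS (2022)

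## Appendix A. Proof of Lemma 1

Any $\nu,\nu'\in\mathcal L$ satisfy $\nu\ge\nu'/C$, so their total variation distance is at most $1-1/C$. Hence the $\tau$-step kernel of a stationary policy contracts total variation by this factor, which gives part 2.

The number $\mathcal T_B^\tau Q(z)$ is the optimal value of a $\tau$-step problem with terminal reward $V_BQ$. So for each $z$, the difference $(\mathcal T_B^\tau Q-\mathcal T_B^\tau Q')(z)$ lies between two integrals of $V_BQ-V_BQ'$ against members of $\mathcal L$. Any two such integrals differ by at most $(1-1/C)\,\mathrm{sp}(Q-Q')$. This is part 1.

Bounded functions modulo constants form a Banach space under $\mathrm{sp}$. On this space $\mathcal T_B^\tau$ has a unique fixed point $Q_B$, which is then also fixed by $\mathcal T_B$. From
$$\mathrm{sp}(Q_B)\le\mathrm{sp}(\mathcal T_B^\tau0)+(1-1/C)\,\mathrm{sp}(Q_B)$$
we get $\mathrm{sp}(Q_B)\le C\tau$. Integrating $Q_B+\rho_B=r+PV_BQ_B$ at $(x,\pi(x))$ against $\nu_\pi$ gives (2). This proves part 3.

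Part 4 follows by the same argument with the minimum over $B(x)$ in place of the maximum. ∎

## Appendix B. Proof of Lemma 3

We have $\mathrm{sp}(Q_0-Q_B)\le2H$, and $2He^{-\iota}\le1/N$ by (4).

**Part 1.** If $C=\tau=1$, then $\mathcal T_BQ_{L-1}$ and $Q_B$ both equal $r$ up to constants. So $\mathrm{err}_B(Q_L)\le\|e_{L-1}\|_B$.

In general, shift the $Q_i$ so that all $c_i$ vanish. Then
$$Q_L-\mathcal T_B^LQ_0=\sum_{i<L}\Big(\mathcal T_B^{L-1-i}(\mathcal T_BQ_i+e_i)-\mathcal T_B^{L-1-i}(\mathcal T_BQ_i)\Big).$$
The $i$-th term is bounded in absolute value by $(PV_B)^{L-1-i}|e_i|$. This is the conditional expectation of $|e_i|$ after $L-1-i$ steps of some policy that plays in $B$. When the initial pair has the stationary law $\mu_B$, the state at that time has a law in $\mathcal L$. By Jensen's inequality and (3), the term has norm at most $\sqrt{CA}\,\|e_i\|_B$. Finally, Lemma 1(1) gives $\mathrm{sp}(\mathcal T_B^LQ_0-Q_B)\le2He^{-\iota}\le1/N$.

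**Part 2.** Here $\tau=1$, so $P(\cdot|z)\in\mathcal L$ for all $z$. We first show that $Q_B$ is nearly representable.

Let $\lambda=\rho^*-\rho_B$, let $V^*=\max_aQ^*(\cdot,a)$, and let $\pi$ be optimal within $B$. Equation (2) for the full menu gives $\int(V^*-V_BQ^*)\,d\nu_\pi\le\lambda$. Hence
$$0\le Q^*+\rho^*-\mathcal T_BQ^*=P(V^*-V_BQ^*)\le C\lambda .$$
By Lemma 1(1), $\mathrm{sp}(Q^*-Q_B)\le C\lambda+(1-1/C)\,\mathrm{sp}(Q^*-Q_B)$, so $\mathrm{sp}(Q^*-Q_B)\le C^2\lambda$. As $\mathcal F_\psi\supseteq\mathcal F_\phi$ contains the constants,
$$\|Q_B-\Pi Q_B\|_B\le\epsilon^*(\phi)+C^2\lambda\le C^2\epsilon_B .$$

Now let $s_i=\mathrm{sp}(\mathcal T_BQ_i-\mathcal T_BQ_B)$. Since $\Pi$ is a conditional expectation, $f_i=\Pi(\mathcal T_BQ_i-\mathcal T_BQ_B)$ has a version with $\mathrm{sp}(f_i)\le s_i$. By assumption we can write
$$Q_{i+1}=Q_B+f_i+e_i'+\text{const},\qquad\|e_i'\|_B\le\|e_i\|_B+C^2\epsilon_B .$$
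By (3), adding $e_i'$ to the argument of $\mathcal T_B$ changes its value by at most $\sqrt{CA}\,\|e_i'\|_B$ at every point. With Lemma 1(1) this gives
$$s_{i+1}\le(1-1/C)\,s_i+2\sqrt{CA}\,\|e_i'\|_B .$$
Therefore
$$\mathrm{err}_B(Q_L)\le s_{L-1}+\|e'_{L-1}\|_B\le2He^{-\iota}+2\sqrt{CA}\sum_{i<L}\big(\|e_i\|_B+C^2\epsilon_B\big),$$
which is the claimed bound. ∎
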